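# BOOLEAN COMPRESSED SENSING: THE WORST-CASE LENGTH OF THE LP SOLUTION PATH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The linear programming (LP) decoder of Malioutov and Malyutov for noisy group testing has a regularization parameter, which they suggest choosing by tracing the solution path. We determine how long this path can be. For a large number M of tests and N ≥ 2M items, the worst-case number of pieces is $\min(N/M,M)^{\Theta(M)}$. When $M\ll N\le M^{1.01}$ it is $(N/M)^{(1/2+o(1))M}$, which matches the exponent of the upper bound for arbitrary real data. The first estimate holds even for error-free outcomes of a K-disjunct matrix, provided that K ≥ 4 and M is at least 100 times the number of tests that disjunctness requires. We also show that for general matrices it is NP-hard to decide whether some value of the parameter gives a solution with a prescribed number of non-zero entries.

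*Index Terms*— group testing, LP relaxation, parametric linear programming, 0/1-polytopes

## 1. INTRODUCTION

A laboratory that screens pooled blood samples will sometimes see a positive pool whose members all look healthy in their other pools. It must then either suspect one more subject or distrust the test. This choice arises in group testing [1, 2] whenever the outcomes may be wrong.

The LP relaxation of Malioutov and Malyutov [3] makes the choice through a parameter α, the price of distrusting a test. In experiments α is fixed in advance [3] or tuned by hand [4]. Section 3.1 of [3] offers a systematic alternative: compute the solutions for all α by parametric linear programming, and select one of the desired sparsity. Later analyses of LP decoders [5, 6] concern the number of tests. We know of no analysis of the cost of this proposal.

Solution paths can be exponentially long when the data are carefully scaled real numbers. Group testing seems to leave little room for such examples, since every coefficient other than α is 0 or 1. One might also hope that a well-designed matrix keeps the path short. For a K-disjunct matrix and at most K faulty items the noiseless LP is exact [3, Lemma 1], and even brute-force decoding examines at most $2^M$ subsets.

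In this paper we show that the path can be much longer than that. For every fixed η > 0 and $N\ge M^{1+\eta}$, its worst-case length is $M^{\Theta(M)}$. We find the order of the exponent for all N ≥ 2M, and its leading constant for $M\ll N\le M^{1.01}$. For K ≥ 4 the same order is attained by K-disjunct matrices whose number of tests is within a constant factor of the minimum. The main tool is a way of simulating $(1-o(1))M$ integer equations, with sparse columns and coefficients up to a small power of M, using only M boolean tests. The bounds are asymptotic and concern the worst case.

Section 2 sets up the problem and reviews related work. We bound the length of the path in Section 3, and show in Section 4 that selecting a solution of given sparsity is NP-hard.

## 2. THE SOLUTION PATH IN NOISY GROUP TESTING

Let $A\in\{0,1\}^{M\times N}$ be the pooling matrix, with rows $A_i$, and let $\mathbf y\in\{0,1\}^M$ be the outcomes. In the absence of errors $\mathbf y=A\vee\mathbf x^*$, the boolean OR of the columns of the faulty items. The matrix is *K-disjunct* if no column is contained in the union of K or fewer other columns. Write $\mathcal I$ and $\mathcal J$ for the positive and negative tests. The decoder of [3] solves

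$$\min \sum_j x_j+\alpha\sum_i\xi_i\quad\text{such that}\quad A_{\mathcal I}\mathbf x+\boldsymbol\xi_{\mathcal I}\ge \mathbf 1,\ \ A_{\mathcal J}\mathbf x=\boldsymbol\xi_{\mathcal J},\ \ 0\le\mathbf x\le1,\ \ \boldsymbol\xi\ge0,\ \ \boldsymbol\xi_{\mathcal I}\le1, \tag{1}$$

and declares item j faulty when $x_j>0$.

### 2.1. Pieces and dual certificates

Put λ = 1/α, and let $\nu_j$ be the number of negative tests containing item j. After eliminating the slack variables and dividing by α, the objective is

$$F_\lambda(\mathbf x)=\sum_j(\lambda+\nu_j)x_j+\sum_{i\in\mathcal I}(1-A_i\mathbf x)_+ . \tag{2}$$

Its minimizers over $\mathbf x\ge0$ automatically satisfy $\mathbf x\le1$. The minimum Ψ(λ) is concave and piecewise linear.

**Definition 1** *The length $L(A,\mathbf y)$ of the solution path is the number of linear pieces of Ψ on (0, ∞).*

A fixed $\mathbf x$ can be optimal in the interior of at most one piece. Any method that traces the path must therefore produce at least L solutions, however it breaks ties.

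We certify optimality by assigning *prices* $w_i\in[0,1]$ to the positive tests. Item j *collects* $\sum_{i\in\mathcal I}A_{ij}w_i$, and its *reduced cost* $\delta_j$ is $\lambda+\nu_j$ minus this amount. Then

$$F_\lambda(\mathbf x)=\sum_{i\in\mathcal I} w_i+\sum_j\delta_jx_j+\sum_{i\in\mathcal I}\big[(1-A_i\mathbf x)_+-w_i(1-A_i\mathbf x)\big]. \tag{3}$$

Each bracket is non-negative. It vanishes if the test is *tight*, meaning $A_i\mathbf x=1$, and for $0<w_i<1$ it vanishes only then. If all $\delta_j\ge0$ and the last two sums are zero, then $\mathbf x$ is optimal and $\Psi(\lambda)=\sum_i w_i$.

### 2.2. Known bounds for solution paths

**Parametric LP** Exponential examples are due to Murty [7] and Goldfarb [8]. Amenta and Ziegler [9] showed that in fixed dimension d, a polytope with f facets can have a planar projection with $\Theta(f^{\lfloor d/2\rfloor})$ vertices. These constructions choose their numerical data freely.

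**Regularized estimators** Exponential paths were constructed for support vector machines in [10] and for the Lasso in [11]. The Lasso path becomes polynomial after a small Gaussian perturbation of the data [12]. Sharma [13] realizes the example of [11] with polynomially many bits and uses it to prove hardness of tuning on validation data.

**Boolean data** Průša and Werner [14] encode general linear programs in relaxations of problems such as set cover, so some exponential behavior is to be expected. However, an encoding that spends a test on each variable has N = O(M), and then no path is longer than $2^{O(M)}$. To go further, each test must serve many variables at once.

### 2.3. Parallels with 0/1-polytopes

A related question asks how many facets a polytope with 0/1 vertices can have. The first super-exponential bound is due to Bárány and Pór [15]. Friedland [16] recently obtained $(cd)^{d/2}$ in dimension d, and Castillo and Ferroni [17] constructed examples with almost factorially many facets. These results place no restriction on the number of vertices. For (1) we need few vertices, which play the role of items, and we need the facets to be visible in a single plane. We return to this in Section 3.4.

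## 3. LENGTH OF THE PATH

We begin with the upper bound.

**Theorem 1** *There is an absolute constant C such that for N ≥ 2M and all A, $\mathbf y$,*
$$L(A,\mathbf y)\le\big(C\min(N/M,\,M)\big)^{\lceil M/2\rceil}.$$

*Proof.* The function Ψ is constant for λ ≥ M. By LP duality, its graph over [0, M+1] is the upper boundary of the image of the polytope
$$\{(\mathbf w,\lambda):\ 0\le\mathbf w\le1,\ \ 0\le\lambda\le M+1,\ \ A_{\mathcal I}^{\top}\mathbf w\le\lambda\mathbf 1+\boldsymbol\nu\}$$
under the map $(\mathbf w,\lambda)\mapsto(\lambda,\sum_i w_i)$. So L is at most the number of vertices of this polytope. By the upper bound theorem [18], a d-dimensional polytope with f facets has at most $2\binom{f}{\lfloor d/2\rfloor}$ vertices. Hence
$$L\le2\binom{N+2M+2}{\lceil M/2\rceil}\le(CN/M)^{\lceil M/2\rceil}.$$

For the other bound, write the constraints as $A_{\mathcal I}\mathbf x+\boldsymbol\xi_{\mathcal I}-\boldsymbol\sigma=\mathbf 1$ in non-negative variables. Each piece of Ψ has the form λX + E, where $X=\sum_j x_j$ and $E=\sum_j\nu_jx_j+\sum_{i\in\mathcal I}\xi_i$ come from an optimal basic solution. At most M entries of $\mathbf x$ are non-zero, so X ≤ M. Comparison with $\mathbf x=0$ gives E ≤ M. By Cramer's rule and Hadamard's inequality, X and E have a common denominator at most $Q=M^{M/2}$.

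The L points (X, E) form a strictly convex monotone chain, and any three of them span area at least $1/(2Q^3)$. The chain has length at most 2M and turns by at most π/2 in total. If L ≥ 3, then by averaging some interior point has adjacent edges of total length at most 8M/(L−2) and turning angle at most π/(L−2). Together with its neighbors it spans area at most $8\pi M^2/(L-2)^3$. Thus $L\le2+4M^{2/3}M^{M/2}$. ⋄

The first half of this proof only counts variables and constraints, so it applies to real data as well. Our main result shows that boolean data can match its exponent.

**Theorem 2** *Let N ≥ 2M and $b=\lfloor\min(N/M,\,M^{0.01})\rfloor$. The following hold as M → ∞, uniformly in the other parameters.*

*(a) There are an M × N matrix A and a vector $\mathbf x^*$ with four faulty items such that $\mathbf y=A\vee\mathbf x^*$ gives $L(A,\mathbf y)\ge b^{(1/2-o(1))M}$.*

*(b) Suppose that K ≥ 4 and that some K-disjunct matrix with N columns has $M_0\le M/100$ rows. Then there are a K-disjunct M × N matrix A and a vector $\mathbf x^*$ with K faulty items such that $\mathbf y=A\vee\mathbf x^*$ gives $L(A,\mathbf y)\ge b^{(1/2-o(1))M-8M_0}$.*

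*In both cases the same lower bound holds for the number of different sets declared faulty as α varies, however ties are broken.*

Since $\log b=\Theta(\log\min(N/M,M))$, the two theorems give the estimates in the abstract. We prove Theorem 2 by building an integer system with many extreme solutions, making its columns boolean, and embedding them in a pooling design.

### 3.1. A sparse system that traces a parabola

The following system is a base-b form of the sawtooth approximation of the square function [19, 20].

Fix integers b ≥ 2, n ≥ 1 and H ≥ 1. The variables are μ, v, r, r′ and $x_{s,c}$, for stages s = 1, …, n and digits c = 0, …, b. Write $\bar c=c\bmod2$, and abbreviate
$$\mu_0=\mu,\qquad v_0=v,\qquad \mu_s=\sum_c x_{s,c},\qquad v_s=\sum_c\bar c\,x_{s,c}.$$
The 2n + 2 equations are
$$b^2\mu_s=\mu_{s-1},\qquad b\sum_c c\,x_{s,c}=v_{s-1}\qquad(1\le s\le n),$$
$$Hr'=\sum_{s,c}(c^2-\bar c)\,x_{s,c}+v_n,\qquad Hr=r'. \tag{4}$$
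We write them as $G\mathbf x=0$. Each column of the integer matrix G has at most five non-zero entries and $\ell_1$-norm at most $\max(4b^2,H+1)$.

Let ζ(t) be the distance from t to the nearest even integer. Given u ∈ [0,1], put $u_0=u$ and $u_s=\zeta(bu_{s-1})$, and define
$$\gamma_{s,c}=(c-bu_{s-1})^2-(\bar c-u_s)^2\quad(s<n),\qquad \gamma_{n,c}=(c-bu_{n-1})^2 .$$
Set γ = 0 on the other four variables. Since ζ is 1-Lipschitz and $\zeta(c)=\bar c$, we have γ ≥ 0. We call u a *grid point* if it is a multiple of $b^{-n}$.

**Lemma 1** *(i) For each u ∈ [0,1] there is a vector $\mathbf p$ with $\|\mathbf p\|_1\le3n+H+1$ such that, identically in $\mathbf x$,*
$$H^2r-2uv+u^2\mu=\boldsymbol\gamma^\top\mathbf x+\mathbf p^\top G\mathbf x. \tag{5}$$

*(ii) Fix μ > 0. For each grid point u there is exactly one $\mathbf x\ge0$ with this value of μ such that $G\mathbf x=0$ and $\boldsymbol\gamma^\top\mathbf x=0$. Call it $\mathbf x(u)$. Its stage s has mass $b^{-2s}\mu$, placed on the floor and ceiling of $bu_{s-1}$ with mean $bu_{s-1}$. It has v = uμ and $H^2r=u^2\mu$, and its entries sum to at most 5μ. Different grid points give different supports.*

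*Proof.* (i) Let $t_s=2u_sv_s-u_s^2\mu_s$. Expand the squares, use $\bar c^2=\bar c$, and apply the two equations of stage s with multipliers of size $u_{s-1}^2$ and $2u_{s-1}$. This gives
$$\sum_c x_{s,c}\big[(c-bu_{s-1})^2-(\bar c-u_s)^2\big]=\sum_c(c^2-\bar c)x_{s,c}-t_{s-1}+t_s .$$
Sum over s and add $\sum_c x_{n,c}(\bar c-u_n)^2=v_n-t_n$. The left side becomes $\boldsymbol\gamma^\top\mathbf x$. The last two equations of (4), with multipliers of size 1 and H, turn the right side into $H^2r-t_0$.

(ii) Define the stages and v as stated, and define r′ and r by (4). Between consecutive integers ζ is affine with slope ±1. Therefore $v_s=u_s\mu_s$, the stage equations hold, and $\gamma_{s,c}=0$ on the support of each stage s < n. The number $bu_{n-1}$ is an integer, so γ also vanishes on the support of stage n. Now (5) gives $H^2r=u^2\mu$. Each of μ, v, r, r′ is at most μ, and the stages have total mass at most μ/3.

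For uniqueness, take any such $\mathbf x$ and regard $x_{s,c}/\mu_s$ as the law of a random digit c. Stage n must be concentrated at $bu_{n-1}$, which gives $v_{n-1}=u_{n-1}\mu_{n-1}$. Suppose $v_s=u_s\mu_s$ for some 1 ≤ s < n. Then
$$0=\mathbb E\,\gamma_{s,c}=(\mathbb E c-bu_{s-1})^2+\operatorname{Var}c-\operatorname{Var}\bar c .$$
With an independent copy c′, the difference of the variances is $\frac12\mathbb E[(c-c')^2-(\bar c-\bar c')^2]$. It is non-negative, and it vanishes only if the support lies within two consecutive integers. So stage s is as stated, and $v_{s-1}=u_{s-1}\mu_{s-1}$. Backward induction gives uniqueness.

Finally, if $\mathbf x(u')$ has the same support as $\mathbf x(u)$, then it satisfies the conditions that define $\mathbf x(u)$. Hence u′ = u. ⋄

### 3.2. Storing integers in boolean columns

Writing the entries of G in binary would cost about log b tests per equation, which cancels the gain from a large base. We store them as Fourier coefficients instead. Packing large integers into the transform of a boolean function is an idea from coin weighing and ill-conditioned 0/1 matrices [21, 22]. Those constructions are triangular, in that setting one coefficient disturbs others. We remove the disturbance by giving up a vanishing fraction of the frequencies.

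Let $D=2^m$ and $B=2^{\lfloor m/40\rfloor}$. For $a,t\in\mathbb F_2^m$ put $\chi_a(t)=(-1)^{a\cdot t}$ and $\hat z(a)=D^{-1}\sum_t z(t)\chi_a(t)$. With |a| the Hamming weight, let
$$\mathcal A=\{a:\ \big||a|-m/2\big|\le m^{2/3}\}.$$
Chebyshev's inequality gives $|\mathcal A|=(1-o(1))D$.

**Lemma 2** *Let m be large, and let $\mathbf g\in\mathbb Z^{\mathcal A}$ have at most five non-zero entries and $\|\mathbf g\|_1\le B$. Then there is $z:\mathbb F_2^m\to\{\pm1\}$ with $\hat z(0)=0$ and $\hat z(a)=g_a/B$ for every $a\in\mathcal A$.*

*Proof.* Choose distinct $a_1,\dots,a_5\in\mathcal A$ that include the support of $\mathbf g$. By the pigeonhole principle there is a set S of ⌈m/32⌉ coordinates on which each $a_k$ is constant.

Choose a linear space W of 2B vectors supported on S, all of whose non-zero elements have weight greater than $2m^{2/3}$. A basis can be chosen greedily, because at each step at most $B(m+1)^{2m^{2/3}}<2^{|S|}$ vectors are too close to the current span. For non-zero ω ∈ W we have $|a_k+\omega|=|a_k|\pm|\omega|$, so $a_k+\omega\notin\mathcal A$. Also $a_k+\omega\ne0$, since $|\omega|\le|S|<|a_k|$.

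The space $W^\perp$ has 2B cosets. The indicator of each has mean 1/(2B) and Fourier support W. Its product with $\chi_{a_k}$ therefore has coefficient 1/(2B) at $a_k$, and coefficient zero everywhere else on $\mathcal A\cup\{0\}$. For each k, set $z=\operatorname{sign}(g_{a_k})\chi_{a_k}$ on $2|g_{a_k}|$ unused cosets. An even number of cosets remains. Set $z=\chi_{a_1}$ on half of them and $z=-\chi_{a_1}$ on the rest. ⋄

### 3.3. The pooling design

*Proof of Theorem 2.* In case (a) put K = 4 and $M_0=0$. In case (b) we have $K<M_0$, because a K-disjunct matrix has at least min(N, K+1) rows. The construction works for any integer Δ with $\max(M_0,M/\log M)\le\Delta\le M/100$, and here we take the smallest.

Let D be the power of two in $(M/(2\log M),\,M/\log M]$, with B and $\mathcal A$ as above. Set
$$q=\Big\lfloor\frac{M-15\Delta}{D}\Big\rfloor,\quad n=\Big\lfloor\frac{q|\mathcal A|}2\Big\rfloor-1,\quad H=\frac B2,\quad \epsilon=H^{-2},\quad T=\lceil M^{2/3}\rceil,\quad R=\Big\lceil\frac{6\Delta}T\Big\rceil .$$
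Then $q\le2\log M$ and $n\ge(1/2-o(1))M-8M_0$. For large M we also have $\max(4b^2,H+1)\le B$.

**Main tests** There are q blocks of D positive tests, each block indexed by $\mathbb F_2^m$. After padding G with a zero row if necessary, we identify its rows with the pairs (block, a), where $a\in\mathcal A$. For such a row i, let $\phi_i\in\mathbb R^{qD}$ equal $\chi_a$ on that block and zero elsewhere.

Each variable j of (4) becomes a *core item*. Applying Lemma 2 in each block gives $z_j\in\{\pm1\}^{qD}$ with zero sum on every block and
$$\phi_i^\top z_j=(D/B)\,G_{ij}\quad\text{for all } i. \tag{6}$$

For each block, each $a\notin\mathcal A\cup\{0\}$ and each pair of signs σ, σ′, we add a *filler item*. Its vector $z_j$ equals $\sigma\chi_a$ on that block and $\sigma'\chi_{(1,\dots,1)}$ on the other blocks. There are o(M) fillers. Their vectors have zero sum on every block, are orthogonal to every $\phi_i$, and come in opposite pairs.

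A core or filler item j belongs to the main tests where $z_j=+1$.

**Group tests** Add items $h_1,\dots,h_T$ and form T + 1 groups. Group 0 is {μ}, group 1 is $\{v,h_1\}$, and group k is $\{h_k\}$ for k ≥ 2. For each k = 0, …, T, add R positive tests *of type k*, each containing all groups except group k. There are at most 7Δ group tests.

**Faulty items** Add K faulty items. Divide the main tests among them as evenly as possible, and do the same with the group tests. Each faulty item also gets one private positive test, containing only itself.

So far we have used at most $n(b+1)+K+o(M)\le N$ items. The remaining items are *idle* and lie in no positive test.

**Negative tests** In case (b), append the given disjunct matrix with the columns of the faulty items set to zero. These rows separate each normal item from any K other items, and the private tests do so for the faulty items. Thus A is K-disjunct.

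In both cases, use 6Δ further negative tests to arrange that
$$\nu_\mu=\nu_v=6\Delta,\qquad \nu_r=\Delta+1,$$
and that $\nu_j=\Delta$ for every other item that is neither faulty nor idle. We have used at most $qD+15\Delta\le M$ tests, and we leave any others empty. By construction $\mathbf y=A\vee\mathbf x^*$.

**A solution for each grid point** Fix a grid point u. Give the core items the values $\mathbf x(u)$ with μ = 1/T. Set $h_1=(1-u)/T$ and $h_k=1/T$ for k ≥ 2, and set the faulty and idle items to zero. Every group has mass 1/T, so the group tests are tight.

Let $f=\sum_{\text{core}}x_jz_j$, so that $|f|\le5/T$ pointwise. By (6), on each block $\hat f$ vanishes on $\mathcal A\cup\{0\}$. By Parseval's identity and the Cauchy–Schwarz inequality, $\sum_a|\hat f(a)|\le5\sqrt D/T$ on each block. We cancel each non-zero coefficient by placing mass $|\hat f(a)|/2$ on each of the two corresponding fillers with $\sigma=-\operatorname{sign}\hat f(a)$. The contributions of these two fillers cancel on the other blocks.

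The core and filler items now have total mass at most $5(1+q\sqrt D)/T=o(1)$. We raise it to 2 by adding equal masses to two opposite fillers. Then $\sum_jx_j(\mathbf 1+z_j)/2=\mathbf 1$, so the main tests are tight.

**Prices** Put
$$\lambda=4\Delta+2\epsilon u,\qquad \theta=\lambda+\Delta,\qquad \theta_0=5\Delta-\epsilon u^2 .$$
With $\mathbf p$ from Lemma 1, price the main tests by
$$\mathbf w=\frac{2\theta}{qD}\mathbf 1+\frac{2\epsilon B}{D}\sum_ip_i\phi_i .$$
The entries of the first term lie between $10/\log M$ and 1/2, while those of the second are $O((\log M)/B)$. These prices therefore lie in (0,1) and are equal up to a factor 1 + o(1). They sum to 2θ. From the main tests, a filler collects θ, and by (6) a core item j collects $\theta+\epsilon(G^\top\mathbf p)_j$.

Give the R tests of each type k ≥ 1 the total price $\theta_0/T$, and those of type 0 the total price $\theta_0/T+\theta-\theta_0$, shared equally within each type. Each of these tests has price 5/6 + o(1). From the group tests, item μ collects $\theta_0$, and each member of another group collects θ. Finally, give the private tests price 1.

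Reading $G^\top\mathbf p$ from (5), we obtain the following table.

| item | cost $\lambda+\nu_j$ | collects | reduced cost |
|---|---|---|---|
| fillers, r′, $h_k$ | θ | θ | 0 |
| $x_{s,c}$ | θ | $\theta-\epsilon\gamma_{s,c}$ | $\epsilon\gamma_{s,c}$ |
| r | θ + 1 | $\theta+\epsilon H^2$ | 0 |
| v | θ + 5Δ | $2\theta-2\epsilon u$ | 0 |
| μ | θ + 5Δ | $\theta+\epsilon u^2+\theta_0$ | 0 |
| faulty | at least 4Δ | at most $(15+o(1))\Delta/K+3$ | positive |
| idle | at least λ | 0 | positive |

All reduced costs are non-negative, and the last two sums in (3) vanish at our solution. It is therefore optimal, and summing the prices gives
$$\Psi(4\Delta+2\epsilon u)=K+15\Delta+6\epsilon u+\frac{5\Delta-\epsilon u^2}{T}\qquad\text{at every grid point } u. \tag{7}$$

**Counting** By (7), the graph of Ψ contains $b^n+1$ points of a strictly concave parabola. A linear piece contains at most two of them, so $L\ge b^n/2\ge b^{n-1}$.

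It remains to count the declared sets. Take any optimal solution at λ = 4Δ + 2εu, with u a grid point. By (3), it vanishes on the faulty items, makes all main and group tests tight, and has $\boldsymbol\gamma^\top\mathbf x=0$. The group tests force μ = 1/T. Multiplying the equations of the main tests by $\phi_i$ gives $G\mathbf x=0$. By Lemma 1 the core part of the solution is $\mathbf x(u)$, and these $b^n+1$ vectors have different supports. ⋄

### 3.4. Remarks on the construction

In Theorem 2 the long stretch of the path lies between $\mathbf x=0$ and $\mathbf x^*$, so one could avoid it by starting from large α. A small fraction of errors removes this option.

**Corollary 1** *Fix η > 0. There are instances with M → ∞ tests, $O(M^2)$ items, four faulty items and at most ηM erroneous outcomes such that $\mathbf x^*$ is the unique solution on an interval of α, and the path has $M^{\Omega(M)}$ pieces on each side of that interval. The implied constant depends on η.*

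*Proof.* We may assume η ≤ 1/500. Take instance (a) with $M_1$ tests, $M_1^2$ items and $\Delta=\lfloor M_1/100\rfloor$. On disjoint items and tests, add a second instance (a) with $M_2=\lfloor\eta M_1\rfloor$ tests and $M_2^2$ items, and delete its faulty items. Its positive outcomes become errors, and its certificates remain valid. The function Ψ is the sum of those of the two parts, so it keeps the breakpoints of both. The two long stretches lie in λ ≥ 4Δ and in $\lambda<M_2$.

Let $M_2<\lambda<\Delta/4$. In the second part, unit prices show that zero is the only solution. In the first part, spread a total price λ evenly over the main tests of each faulty item, and give the other tests price zero. The faulty items have reduced cost zero. Every other item either is idle or collects at most $4\lambda<\Delta\le\nu_j$. By (3), $\mathbf x^*$ is the only solution. ⋄

The construction also gives 0/1-polytopes with few vertices and many facets.

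**Corollary 2** *With N ≥ 2M and b as in Theorem 2, there is a 0/1-polytope of dimension at most M, with at most N vertices, that has a planar section with at least $b^{(1/2-o(1))M}$ edges. In particular it has at least that many facets.*

*Proof.* In instance (a), let P be the convex hull of the vectors $z_j$ of the fillers and of the core items other than μ, v and r. Rescaling makes P a 0/1-polytope. Consider the plane of points
$$\psi(v,r)=-\frac1B\sum_i\big(G_{i\mu}/T+G_{iv}v+G_{ir}r\big)\phi_i .$$
If ψ(v, r) ∈ P, then by (6) its convex coefficients give a solution of (4) with μ = 1/T. The first stage forces 0 ≤ Tv ≤ 1, and (5) with u = Tv gives $H^2r\ge Tv^2$.

Conversely, for each grid point u, use the coefficients $\mathbf x(u)$, cancel the frequencies outside $\mathcal A$ with fillers as before, and raise the total mass to 1. This gives a point of the section with v = u/T and $H^2r=Tv^2$. By strict convexity these $b^n+1$ points are vertices of the section. ⋄

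For $M\ll N\le M^{1.01}$ this matches the exponent that the upper bound theorem allows for arbitrary polytopes. It does not improve on [16, 17] when the number of vertices is unrestricted.

## 4. SELECTING THE SPARSITY IS NP-HARD

A long path does not by itself rule out a shortcut to a solution of the desired sparsity. We now show that no polynomial-time shortcut exists unless P = NP. As in [23, 13], we let a long path enumerate the candidate solutions of a hard problem. In this section A is a general matrix and K is simply the requested number of non-zero entries.

**Theorem 3** *Given A, $\mathbf y$ and K, it is NP-hard to distinguish between the following cases:*

*(i) for some α > 0, problem (1) has a unique solution, and its vector $\mathbf x$ has exactly K non-zero entries;*

*(ii) for every α > 0, every optimal $\mathbf x$ has fewer than K non-zero entries.*

*Proof.* Take a CNF formula on the variables 1, …, n−1, and let Z = 7(n+1) + 1. Start from (4) with b = 2 and H = 1. Represent the literal s by $x_{s,2}$ and its negation by $x_{s,0}$. For each clause add Z variables, each constrained to equal the sum of the variables representing its literals.

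**Construction** Represent every variable by four items, and add three equations equating the other copies to the first. All coefficients are at most 4, so each equation can be written as an equality between two sums of distinct items. We form the following pools.

- For each equation, a new slack item is pooled once with the left side and once with the right side.
- The four copies of μ form a pool.
- Every item introduced so far gets a new partner item, and the two form a pool. The first copy of v gets a second partner in the same way.

Test each pool 2R times, where R = 3n + 7, with positive outcomes. For each pool containing an item, put that item in R negative tests of its own. Put the first copy of r in one more negative test.

Finally, add Z *switch* items, each alone in two positive tests. They do not interact with the other items. They equal 1 for λ < 2 and 0 for λ > 2. With N the total number of items, set K = N − 7(n+1). The construction has polynomial size.

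**Optimal solutions** Let λ = 2u with 0 < u ≤ 1. Ignore the switches, and identify each variable with its first copy. Let V be the sum over all pools of the absolute difference between the mass of the pool and 1. Since $2(1-t)_++t=|t-1|+1$,
$$F_\lambda=\text{const}+RV+2u\sum_jx_j+r .$$
By adding and subtracting the equations of the pools, we see that each of the following is at most V in absolute value: every entry of $G\mathbf x$, the difference μ − 1/4, and the difference between $\sum_jx_j+v$ and a fixed integer. Induction on s then gives $|\mu_s-4^{-s-1}|\le V$.

Let $\kappa=\min_c\gamma_{n,c}\le1/4$, and obtain γ′ ≥ 0 from γ by subtracting κ on stage n. By (5), there is a number $F_0$ that does not depend on $\mathbf x$ such that
$$F_\lambda\ \ge\ F_0+\boldsymbol\gamma'^\top\mathbf x+(R-3n-6)V\ =\ F_0+\boldsymbol\gamma'^\top\mathbf x+V, \tag{8}$$
with equality when V = 0. The losses here are 2V for the total mass, V for μ, (3n+2)V for $\mathbf p^\top G\mathbf x$, and V for $\kappa\mu_n$.

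Let u′ be a grid point nearest to u. The vector $\mathbf x(u')$ with μ = 1/4 extends to a feasible point with V = 0, since both sides of each equation are at most 1/4. By induction, $u\mapsto u_s$ maps an interval between adjacent grid points affinely onto an interval between adjacent multiples of $2^{s-n}$. Thus $2u_{s-1}$ and $2u'_{s-1}$ lie in a common interval between consecutive integers, and $2u'_{n-1}$ is an integer nearest to $2u_{n-1}$. It follows that $\boldsymbol\gamma'^\top\mathbf x(u')=0$. So the minimum is $F_0$, and by (8) every optimal solution has V = 0 and $\boldsymbol\gamma'^\top\mathbf x=0$.

If u is a grid point, then κ = 0, and by Lemma 1 the extension of $\mathbf x(u)$ is the only optimal solution. Otherwise $2u_{s-1}\ne1$ for all s < n, so $\gamma_{s,0}\ne\gamma_{s,2}$ and one of them is positive. In either case $x_{s,0}\,x_{s,2}=0$ for all s < n.

**Unsatisfiable formulas** For λ ≤ 2, the non-zero literals of an optimal solution are consistent with each other. Some clause therefore contains none of them, and its Z variables vanish. For λ > 2, the Z switches vanish. In both cases at most N − Z < K entries are non-zero, which is (ii).

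**Satisfiable formulas** Fix a satisfying assignment and put $u_{n-1}=1/2$. Working backwards, put $u_{s-1}=1-u_s/2$ if variable s is true, and $u_{s-1}=u_s/2$ if it is false. Then $u=u_0$ is a grid point in (0,1), so the solution at λ = 2u is unique.

In this solution exactly n + 1 variables vanish: the false literal in each stage s < n, and two variables of stage n. Each accounts for seven zero items, namely its four copies and the partners of the slacks of its three copy equations. Both sides of every other equation lie in (0, 1/4], so all other items are non-zero. This is (i). ⋄

The reduction relies on fractional entries, which the decoder counts as faulty. If a boolean vector with K ones is the unique solution for some α, then it is also the unique minimizer of $\sum_i\xi_i$ under the added constraint $\sum_jx_j=K$. A single LP with this constraint, of the kind used in [5], finds it without tracing the path.

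## 5. CONCLUSION

For N ≥ 2M we determined the worst-case length of the solution path of the group testing LP up to a constant factor in the exponent, and we found that constant for $M\ll N\le M^{1.01}$. Neither boolean data nor disjunctness keeps the path short, and for general matrices selecting a solution by its number of non-zero entries is NP-hard. The leading constant for larger N remains open. It would also be interesting to know whether the path has polynomial length for Bernoulli designs with random noise.

## 6. REFERENCES

[1] R. Dorfman, "The detection of defective members of large populations," *Ann. Math. Statist.*, vol. 14, pp. 436–440, 1943.

[2] M. Aldridge, O. Johnson, and J. Scarlett, "Group testing: An information theory perspective," *Found. Trends Commun. Inf. Theory*, vol. 15, pp. 196–392, 2019.

[3] D. Malioutov and M. Malyutov, "Boolean compressed sensing: LP relaxation for group testing," in *IEEE ICASSP*, 2012, pp. 3305–3308.

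[4] J. Scarlett and V. Cevher, "Near-optimal noisy group testing via separate decoding of items," *arXiv:1710.08704*, 2017.

[5] C. L. Chan, S. Jaggi, V. Saligrama, and S. Agnihotri, "Non-adaptive group testing: Explicit bounds and novel algorithms," *arXiv:1202.0206*, 2012.

[6] M. Aldridge, "On the optimality of some group testing algorithms," *arXiv:1705.02708*, 2017.

[7] K. G. Murty, "Computational complexity of parametric linear programming," *Math. Programming*, vol. 19, 1980.

[8] D. Goldfarb, "On the complexity of the simplex method," in *Advances in Optimization and Numerical Analysis*, Kluwer, 1994.

[9] N. Amenta and G. M. Ziegler, "Deformed products and maximal shadows of polytopes," *Contemp. Math.*, vol. 223, 1999.

[10] B. Gärtner, M. Jaggi, and C. Maria, "An exponential lower bound on the complexity of regularization paths," *J. Comput. Geom.*, vol. 3, 2012.

[11] J. Mairal and B. Yu, "Complexity analysis of the Lasso regularization path," in *ICML*, 2012.

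[12] Y. Li and Y. Singer, "The well-tempered Lasso," in *ICML*, 2018.

[13] D. Sharma, "Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms," *arXiv:2611.41887*, 2026.

[14] D. Průša and T. Werner, "Solving LP relaxations of some NP-hard problems is as hard as solving any linear program," *SIAM J. Optim.*, vol. 29, 2019.

[15] I. Bárány and A. Pór, "On 0-1 polytopes with many facets," *Adv. Math.*, vol. 161, 2001.

[16] O. Friedland, "A log-free lower bound for the number of facets of 0/1-polytopes," *arXiv:2608.17127*, 2026.

[17] F. Castillo and L. Ferroni, "Almost factorial many facets for 0/1-polytopes," *arXiv:2608.27247*, 2026.

[18] P. McMullen, "The maximum numbers of faces of a convex polytope," *Mathematika*, vol. 17, 1970.

[19] D. Yarotsky, "Error bounds for approximations with deep ReLU networks," *Neural Networks*, vol. 94, 2017.

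[20] B. Beach, R. Hildebrand, and J. Huchette, "Compact mixed-integer programming formulations in quadratic optimization," *J. Global Optim.*, vol. 84, 2022.

[21] B. Lindström, "On a combinatorial problem in number theory," *Canad. Math. Bull.*, vol. 8, 1965.

[22] N. Alon and V. H. Vu, "Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs," *J. Combin. Theory Ser. A*, vol. 79, 1997.

[23] Y. Disser and M. Skutella, "The simplex algorithm is NP-mighty," in *ACM-SIAM SODA*, 2015.
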